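\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\len}{\operatorname{len}}
\DeclareMathOperator*{\avg}{avg}

\title{Determining How Close Discrete Probability Flows\\ Can Be to Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yin, Li and Xie defined a probability flow for the discrete diffusion with $K$ dimensions and $S$ states, and stated that it is an optimal transport plan over short time intervals. We show that this statement fails for every $K\ge2$, and we construct a Markov flow that is exactly optimal on each interval of a finite partition of $[0,\infty]$. We then solve the global problem: how small can the ratio between the cost of a flow and the optimal cost be, over all pairs of times at once? For the worst data distribution, the original flow has ratio $\Theta(K\log S)$. Our Markov flow has ratio $\Theta(\sqrt K\log S)$, and no Markov process with the same marginals has a smaller worst-case ratio. For flows with memory the answer is $\Theta(\log 2K)$, whatever the number of states. The bound previously available from general coupling theorems was $O(K\log S)$.
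\end{abstract}

\section{Introduction}

A diffusion model \cite{ho,song} is trained on the single-time marginals of a noising process, and any process with those marginals can be run backwards as a sampler. In continuous space a standard choice is the probability flow \cite{song}, which ties each sample to its latent code. For discrete models \cite{austin,campbell} there is in general no deterministic flow. One can still ask for a process that moves its samples as little as the marginals allow.

Zhang \emph{et al.} \cite{zhang} proposed such a process for the heat equation on $\{1,\dots,S\}^K$. Their Discrete Probability Flow (DPF) cancels the two opposite fluxes along each edge. Their main result on it \cite[Proposition 6]{zhang} states that for each $t>0$ the DPF is an optimal plan between times $t$ and $t+h$, provided that $h$ is below an unspecified threshold. It gives no information on longer intervals, such as the one traversed by a sampler. A global result, and an extension to other discrete models, are left open there.

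This paper gives guarantees for all time intervals, with matching lower bounds. Firstly, we show that the short-time statement is false for $K\ge2$, and we give another Markov flow for which it holds in a stronger form. Secondly, we find exact formulas for the largest factor by which each of these two flows can exceed the optimal cost, and we prove that ours is minimax optimal among all Markov processes. Lastly, we show that memory reduces this factor to order $\log 2K$ and no further. This is our principal result. Its upper bound also covers uniform and masking noise. Table \ref{tab} collects the rates.

\begin{table}[h]
\centering
\caption{Cost divided by optimal cost, in the worst case over data distributions and pairs of times. Each rate is an upper and a lower bound, up to absolute constants, for all $K\ge1$ and $S\ge2$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Flow & Worst-case ratio & Propositions\\
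\midrule
DPF of \cite{zhang} & $K\log S$ \quad (exactly $(K+1)/2$ if $S=2$) & 3, 4\\
Best Markov flow & $\sqrt K\log S$ & 2, 3, 4\\
Best flow & $\log 2K$ & 5, 6\\
\bottomrule
\end{tabular}
\end{table}

The Appendix contains all proofs. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

\section{Background on Discrete Diffusion and Optimal Transport}

\subsection{The discrete diffusion model}

Let $V=\{1,\dots,S\}^K$ with $K\ge1$ and $S\ge2$, and let $d(x,y)=\sum_l|x_l-y_l|$. Two states at distance one form an edge $e=(x,y)$, oriented towards the larger coordinate. Put $b_e=\delta_x-\delta_y$ and $\nabla f(e)=f(x)-f(y)$. The model of \cite{zhang} jumps to each neighbor at rate one. Its generator and marginals are
\begin{equation}
Lf=-\sum_e\nabla f(e)\,b_e,\qquad p_t=P_tp_0,\qquad P_t=e^{tL}.
\end{equation}
The data distribution $p_0$ is arbitrary. For $t>0$ the law $p_t$ is positive, and it converges exponentially to the uniform law $p_\infty$.

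\subsection{Optimal transport}

Let $\M$ be the space of real functions on $V$ with sum zero, and write $|\cdot|_1$ for the sum of absolute values. The Kantorovich--Rubinstein norm on $\M$ is \cite[Chapter 6]{peyre}
\begin{equation}\label{kr}
\|f\|=\max\{\langle\phi,f\rangle:\phi\text{ is 1-Lipschitz}\}
=\min\Big\{|J|_1:\sum_eJ(e)b_e=f\Big\}.
\end{equation}
We also write $\|\cdot\|$ for the operator norm on $\M$. The least value of $\E d(X,Y)$ over all couplings of $p_s$ and $p_t$ is
\[
D(s,t)=\|p_s-p_t\|.
\]

\subsection{Flows and their transport ratio}

A \emph{flow} for $p_0$ is any $V$-valued process $(X_t)_{t\in[0,\infty]}$ with $X_t\sim p_t$ for every $t$. Its \emph{transport ratio} is
\begin{equation}
R(X)=\inf\{R\ge1:\ \E d(X_s,X_t)\le R\,D(s,t)\ \text{ for all }0\le s<t\le\infty\}.
\end{equation}
This is the pairwise coupling ratio of \cite{li}. It equals one exactly when every two-time law is an optimal plan. It is unchanged if time is reversed or reparametrized.

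A \emph{flux} is a bounded, piecewise continuous family $J_t$ of functions on edges such that
\begin{equation}\label{flux}
\dot p_t=-\sum_eJ_t(e)b_e
\end{equation}
and $\int_0^\infty|J_t|_1dt<\infty$. Set $J_t(y,x)=-J_t(x,y)$ and, for neighbors $x,y$, take the jump rate
\begin{equation}\label{rates}
Q_t(x,y)=\frac{\max(J_t(x,y),0)}{p_t(x)}.
\end{equation}
These rates are bounded on $[\epsilon,\infty)$ for each $\epsilon>0$, and $p_t$ solves their forward equation by (\ref{flux}). The chains started from $p_\epsilon$ at time $\epsilon$ are therefore consistent. They define a Markov process on $(0,\infty)$ with marginals $p_t$, and
\begin{equation}\label{jumps}
\E d(X_s,X_t)\le\E[\text{number of jumps between $s$ and $t$}]=\int_s^t|J_u|_1\,du.
\end{equation}
The total number of jumps is finite, so the process has limits at $0$ and $\infty$ and is a Markov flow. The DPF is the flow with $J_t=\nabla p_t$. We denote it by $\hat X$.

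\section{Markov probability flow}

\subsection{The DPF is not optimal on short intervals}

\paragraph{Proposition 1.} \textit{Let $K\ge2$, $S\ge2$ and $t>0$. There is a positive data distribution $p_0$ for which}
\[
\lim_{h\downarrow0}\frac{\E d(\hat X_t,\hat X_{t+h})}{D(t,t+h)}>1.
\]
\textit{If $S=2$, one can choose $p_0$ so that the limit is $(K+1)/2$.}

\medskip
For example, let $K=S=2$, and let $p_t-p_\infty$ be a small positive multiple of $(3,1,-1,-3)$ at the states $(1,1),(1,2),(2,2),(2,1)$. To first order, mass only has to move from $(1,1)$ to its neighbor $(2,1)$. The DPF sends a quarter of it along the other three sides of the square, so it pays $3/2$ times the optimal cost.

This contradicts \cite[Proposition 6]{zhang}. The proof there builds a dual potential by adding $\pm1$ along a lattice path, according to the direction of the flux. The sum has to be independent of the path, but in the example the two paths give $1$ and $3$.

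\subsection{Constructing a piecewise optimal flow}

The remedy is to use a flux of least total mass.

\paragraph{Proposition 2.} \textit{For every $p_0$ there are a flux $J^*$ with $|J^*_t|_1=\|\dot p_t\|$ and a finite partition $0=\tau_0<\dots<\tau_m=\infty$ with the following property. If $X^*$ is the Markov flow of $J^*$, then the law of $(X^*_s,X^*_t)$ is an optimal plan between $p_s$ and $p_t$ whenever $s$ and $t$ lie in the same interval $[\tau_{i-1},\tau_i]$.}

\medskip
Thus $X^*$ has the short-time property at every $t\ge0$, and finitely many intervals cover the whole time axis. For $K=1$ the flux is unique, so $X^*=\hat X$ and the statement of \cite{zhang} is correct.

\subsection{The ratio over all time intervals}

Define two constants that depend only on $K$ and $S$:
\begin{equation}
\hat\Lambda=\max_e\int_0^\infty|\nabla P_tb_e|_1\,dt,\qquad
\Lambda^*=\max_e\int_0^\infty\|LP_tb_e\|\,dt.
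\end{equation}

\paragraph{Proposition 3.} \textit{For all $K$ and $S$,}
\[
\sup_{p_0}R(\hat X)=\hat\Lambda,\qquad
\sup_{p_0}R(X^*)=\sup_{p_0}\ \inf_{X\ \mathrm{Markov}}R(X)=\Lambda^*.
\]

The infimum runs over all flows for $p_0$ that are Markov processes on $V$. They may depend on $p_0$ in any way, may make long jumps, and need not have a generator. So $X^*$ is minimax optimal among them, with no loss in the constant.

\paragraph{Proposition 4.} \textit{We have $\hat\Lambda\asymp K\log S$ and $\Lambda^*\asymp\sqrt K\log S$. If $S=2$, then $\hat\Lambda=(K+1)/2$.}

\section{Probability flow with memory}

\subsection{Constructing a flow with logarithmic ratio}

The Markov lower bound has a simple cause. Near equilibrium few particles move. When the marginals later require that a displacement be undone, a Markov flow cannot tell which particles made it, and it moves other ones. A flow with memory can send the same particles back. The next result measures the gain, and it applies to a general noising process. On a general finite metric space, $\|\cdot\|$ is defined by the first formula in (\ref{kr}).

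\paragraph{Proposition 5.} \textit{Let $P_t=e^{tL}$ be a Markov semigroup acting on the measures on a finite metric space $(V,d)$. Suppose that, on $\M$ and for some $M\ge1$,}
\begin{equation}\label{hyp}
\|P_t\|\le1,\qquad t\|LP_t\|\le M\quad(t>0),\qquad \lim_{t\to\infty}\|P_t\|=0.
\end{equation}
\textit{Then every $p_0$ has a flow $X$ with finitely many jumps and $R(X)\le C\log2M$. The model of Section 2.1 satisfies (\ref{hyp}) with $M=\sqrt K$. Hence, for every $S$ and $p_0$, it has a flow with}
\[
\E d(X_s,X_t)\le C\log(2K)\,D(s,t)\qquad\text{for all }0\le s<t\le\infty.
\]

The construction has three stages. We first select anchor times along which the curve $t\mapsto p_t$ cannot make a long excursion and return. The marginals at these times can be coupled with constant ratio. We then add a number of times polynomial in $M$ between consecutive anchors, which costs a factor $\log 2M$. Between the added times the curve is almost straight, and filling it in costs another constant.

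\paragraph{Uniform and masking noise} Let $d$ be the Hamming distance, and let each coordinate be resampled at rate one from a fixed law. A uniform law and a point mass give the uniform and masking models \cite{austin}. Using the same resamplings for two copies gives $\|P_t\|\le e^{-t}$. Also $L=\sum_l(E_l-I)$, where the operator $E_l$ that resamples coordinate $l$ has norm at most one. Hence $t\|LP_t\|\le2Kte^{-t}\le K$, and these models also have flows with ratio at most $C\log2K$.

\subsection{The logarithmic ratio is optimal}

We return to the model of Section 2.1.

\paragraph{Proposition 6.} \textit{For all $K$ and $S$ there is a data distribution for which every flow satisfies $R(X)\ge c\log2K$. Consequently}
\[
\sup_{p_0}\ \inf_XR(X)\asymp\log2K.
\]

In particular, in high dimension no definition of the discrete probability flow can be optimal between all pairs of times for all data. The proof uses most of the coordinates as a clock. This makes the curve $p_t$ visit an approximate copy of an expander graph, whose metric is far from every metric of the form $\E d(X_s,X_t)$.

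\section{Related Work}

In continuous space, Khrulkov \emph{et al.} \cite{khrulkov} conjectured that the probability flow is an optimal map, and Lavenant and Santambrogio \cite{lavenant} disproved this. The discrete question and the DPF are due to \cite{zhang}. Shaul \emph{et al.} \cite{shaul} select discrete fluxes by minimizing a kinetic energy. Abedi, Li and Schultz \cite{abedi} lift curves in the 1-Wasserstein space to processes whose expected length is the length of the curve, and Morris and Johnson \cite{morris} describe 1-Wasserstein geodesics on graphs through minimal fluxes. The flux $J^*$ follows the same principle. What we add for it is the finite partition, the global ratio and the minimax property.

The flux $\nabla p_t$ is an electrical current, so the worst instantaneous ratio of the DPF is the competitive ratio of electrical routing \cite{lawler,kelner}. Lawler and Narayanan \cite{lawler} bound this ratio through random walks, and logarithmic bounds in the number of vertices are known for grids and hypercubes. Our upper bound for $\hat\Lambda$ is an all-time counterpart of those results.

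Simultaneous couplings were studied by Kleinberg and Tardos \cite{kt}, Charikar \cite{charikar}, and Li and Anantharam \cite{li}. All laws on $V$ can be coupled with ratio $O(\log|V|)=O(K\log S)$ \cite{frt,li}. This is the best earlier bound we know for our problem. The bound $O(\sqrt K\log S)$ in \cite{li} is for the Euclidean cost and does not assert a Markov property. For the family of all laws the ratio is at least $cK$ on the hypercube \cite{khot} and is unbounded in $S$ for $K=2$ \cite{naor}, so Proposition 5 has to use the diffusion.

Its proof relies on the outerplanar embedding theorem of \cite{gnrs} and on the random partitions of \cite{ckr,frt}. We localize the partitions by the distance to a subset, as in \cite{leenaor,leesid}. Gluing optimal plans along a random tree appears in \cite{li}. Proposition 6 uses abelian Cayley expanders \cite{alon,newman} and the idea of Khot and Naor \cite{khot} of representing a quotient metric by uniform laws on cosets. The choice of anchor times and the clock construction are, to our knowledge, new.

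\section{Discussion}

We have corrected the short-time optimality theorem for the discrete probability flow and determined the best global guarantee, both with and without the Markov property. The results concern what is achievable, and they do not provide fast samplers. Computing $J^*$ is a minimum-cost flow problem on $S^K$ states, and Proposition 5 uses optimal plans between full marginals, whereas the DPF needs only local probability ratios. Our lower bounds are worst-case statements, proved with small perturbations of the uniform law. It remains open whether the improved ratios can be reached with local information, and how they behave on structured data.

\newpage
\appendix
\noindent{\huge\bfseries Appendix}

\section{Definitions and Known Results Used in the Proofs}

\paragraph{Theorem A.1.} (\cite{gnrs}; see also \cite{emek}) \textit{Let $d_\Gamma$ be the shortest-path metric of a finite connected outerplanar graph with positive edge lengths. There is a random weighted tree $\mathcal T$ on the same vertices such that $d_{\mathcal T}\ge d_\Gamma$ always, and $\E d_{\mathcal T}(x,y)\le Cd_\Gamma(x,y)$ for all $x,y$.}

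\paragraph{Definition A.2.} \textit{For a finite set $F$ of times, $\alpha(F)$ is the least $\alpha\ge1$ for which there are random variables $X_t\sim p_t$, $t\in F$, with $\E d(X_s,X_t)\le\alpha D(s,t)$ for all $s,t\in F$.}

\paragraph{Gluing.} Consider a finite rooted forest whose nodes are labeled by times. Suppose that the roots already carry random variables with the corresponding marginals. Generate the variable of each child from that of its parent, using the conditional law of an optimal plan. Then every variable has the correct marginal, and an edge with labels $s,t$ has expected cost $D(s,t)$.

\paragraph{Reduction to edges.} By the second formula in (\ref{kr}), every seminorm $\mathcal N$ on $\M$ satisfies
\begin{equation}\label{edge}
\mathcal N(f)\le\|f\|\max_e\mathcal N(b_e).
\end{equation}

\section{Proofs}

\subsection{Proof of Proposition 1}

\emph{Proof.} Let $e$ join $(1,1,\dots,1)$ to $(2,1,\dots,1)$, and let $u=\int_0^\infty P_sb_e\,ds$, so that $-Lu=b_e$. For small $\epsilon>0$, $p_0=p_\infty+\epsilon e^{-tL}u$ is a positive probability vector. Then $p_t=p_\infty+\epsilon u$ and $\dot p_t=-\epsilon b_e$, so $D(t,t+h)=\epsilon h+o(h)$. The rates of $\hat X$ are continuous near $t$, so $\E d(\hat X_t,\hat X_{t+h})=\epsilon h|\nabla u|_1+o(h)$. The limit in the statement is therefore $|\nabla u|_1$.

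Pair the identity $\sum_{e'}\nabla u(e')b_{e'}=b_e$ with the function $x\mapsto x_1$. This shows that $\nabla u$ sums to one over the edges parallel to $e$. If $\nabla u$ vanished on all other edges, then $u$ and $Lu$ would depend only on $x_1$. This is false for $K\ge2$, so $|\nabla u|_1>1$.

If $S=2$, then $P_sb_e=e^{-2s}(\delta_1-\delta_2)\otimes q_s^{\otimes(K-1)}$ with $q_s=\frac12(1+e^{-2s},1-e^{-2s})$. On each edge, $\nabla P_sb_e$ has the same sign for all $s>0$. Hence
\begin{equation}\label{cube}
|\nabla u|_1=\int_0^\infty|\nabla P_sb_e|_1\,ds=\int_0^\infty\big(2e^{-2s}+2(K-1)e^{-4s}\big)ds=\frac{K+1}2.
\end{equation}
\hfill$\square$

\subsection{Proof of Proposition 2}

\emph{Proof.} The minimum in (\ref{kr}) is attained by some $J$ supported on a spanning tree. Indeed, if the support of a minimizer contains a cycle, then the cost is locally affine, hence constant, under adding a circulation on that cycle, and we can add one until an edge is emptied. The maximum in (\ref{kr}) is attained in the finite set $\mathcal F$ of vertices of the polytope of 1-Lipschitz functions that vanish at $(1,\dots,1)$.

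For a spanning tree $\mathcal T$, let $J_t^{\mathcal T}$ be the unique solution of (\ref{flux}) supported on $\mathcal T$. It is linear in $\dot p_t$. Since $L$ is symmetric, each linear function of $\dot p_t$ is a linear combination of decaying real exponentials. Such a function vanishes identically or has finitely many zeros.

Cut $(0,\infty)$ at the isolated zeros of all the functions $J_t^{\mathcal T}(e)$. On each piece, the finitely many gaps
\[
|J_t^{\mathcal T}|_1-\langle\phi,\dot p_t\rangle,\qquad \mathcal T\text{ a spanning tree},\ \phi\in\mathcal F,
\]
are again combinations of real exponentials. Cut also at their isolated zeros. This gives a finite partition.

At an interior point of a resulting interval, some gap is zero by (\ref{kr}). That gap is then zero on the whole interval, and we put $J^*=J^{\mathcal T}$ there. We get $|J_t^*|_1=\langle\phi,\dot p_t\rangle=\|\dot p_t\|$, so $J^*$ is a flux. For $s<t$ in the closure of the interval, (\ref{jumps}) gives
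\[
D(s,t)\le\E d(X_s^*,X_t^*)\le\int_s^t|J_u^*|_1du=\langle\phi,p_t-p_s\rangle\le D(s,t).
\]
\hfill$\square$

\subsection{Proof of Proposition 3}

\paragraph{Lemma B.3.1.} \textit{Let $\mathcal N$ be a seminorm on $\M$, and let $\Lambda=\max_e\int_0^\infty\mathcal N(P_ub_e)du$. For $f\in\M$ and $0<T\le\infty$,}
\[
\int_0^T\mathcal N(P_uf)\,du\le\Lambda\|f-P_Tf\|.
\]

\emph{Proof.} For $T=\infty$ we have $P_Tf=0$, and we apply (\ref{edge}) to the seminorm on the left. For $T<\infty$ put $g=f-P_Tf$. Then $f=\sum_{j\ge0}P_{jT}g$, so
\[
\int_0^T\mathcal N(P_uf)du\le\sum_{j\ge0}\int_0^T\mathcal N(P_{u+jT}g)du=\int_0^\infty\mathcal N(P_ug)du\le\Lambda\|g\|.
\]
\hfill$\square$

\emph{Proof of Proposition 3.} Apply the lemma with $f=p_s-p_\infty$ and $T=t-s$, first to $\mathcal N(f)=|\nabla f|_1$ and then to $\mathcal N(f)=\|Lf\|$. By (\ref{jumps}), $R(\hat X)\le\hat\Lambda$ and $R(X^*)\le\Lambda^*$.

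For the lower bounds fix an edge $e$ and take $p_0=p_\infty+\epsilon b_e$ with $0<\epsilon\le1/(2|V|)$. Then $p_t\ge1/(2|V|)$, $D(s,t)\le2\epsilon$ and $D(0,\infty)=\epsilon$. We let $\epsilon\to0$ with everything else fixed.

The total jump rate of $\hat X$ from any state is at most $2|V|\epsilon|\nabla P_tb_e|_1$. Its number of jumps $N$ is therefore stochastically dominated by a Poisson variable of mean $O(\epsilon)$. Hence
\[
\E d(\hat X_0,\hat X_\infty)\ge\E N-\E[N;N\ge2]=\epsilon\int_0^\infty|\nabla P_tb_e|_1dt-O(\epsilon^2).
\]
This gives $\sup_{p_0}R(\hat X)\ge\hat\Lambda$.

Now suppose that every data distribution has a Markov flow with ratio at most $R<\infty$, and let $X$ be such a flow for $p_\infty+\epsilon b_e$. Fix $0=t_0<\dots<t_m=\infty$ and put $\Delta_j=d(X_{t_{j-1}},X_{t_j})$. Then $\Prob(\Delta_j>0)\le2R\epsilon$, and so
\[
\Prob(\Delta_j>0\mid X_{t_{j-1}}=x)\le4|V|R\epsilon\qquad\text{for every }x.
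\]
By the Markov property, $\Prob(\Delta_i>0,\Delta_j>0)=O(\epsilon^2)$ for $i<j$. Outside these events, $d(X_0,X_\infty)=\sum_j\Delta_j$. Therefore
\[
R\epsilon\ge\E d(X_0,X_\infty)\ge\sum_j\E\Delta_j-O(\epsilon^2)\ge\epsilon\sum_j\|P_{t_j}b_e-P_{t_{j-1}}b_e\|-O(\epsilon^2).
\]
Divide by $\epsilon$, let $\epsilon\to0$, and take the supremum over partitions. This shows that $R$ is at least the length $\int_0^\infty\|LP_tb_e\|dt$ of the curve $P_tb_e$. Hence $R\ge\Lambda^*$. As $X^*$ is Markov, all the stated equalities follow. \hfill$\square$

\subsection{Proof of Proposition 4}

\paragraph{Lemma B.4.1.} \textit{For all $t>0$ and all edges $e$,}
\[
\|P_t\|\le1,\quad\|P_{S^2/4}\|\le\tfrac12,\quad
\|LP_t\|\le\sqrt K\min\big(\sqrt{2/t},\,1/t\big),\quad
|\nabla P_tb_e|_1\le K\min(4,1/t).
\]

\emph{Proof.} By (\ref{edge}) it suffices to test the operators on $b_e$. Say that the endpoints of $e$ have values $a$ and $a+1$ in the coordinate where they differ. Let two walks start at these endpoints and attempt the same moves, a move out of $V$ being rejected. They stay adjacent until they merge. The merging time is the exit time from $\{1,\dots,S-1\}$ of a walk on $\Z$ started at $a$, and it has mean $a(S-a)/2\le S^2/8$. This gives the first bound and, by Markov's inequality, the second.

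The walk on $\Z$ started at zero has the law $g_t$ of $Z=N_1-N_2$, where $N_1,N_2$ are independent Poisson variables of mean $t$. Put $\xi_i=N_i/t-1$. Then $\E\xi_i^2=1/t$ and $\E[\xi_ih(N_i)]=\E[h(N_i+1)-h(N_i)]$ for bounded $h$. Consequently
\[
\E[\xi_1h(Z)]=\E[h(Z+1)-h(Z)],
\]
\[
\E[(\xi_1+\xi_2)h(Z)]=-\E[\xi_1\xi_2h(Z)]=\E[h(Z+1)-2h(Z)+h(Z-1)].
\]
Thus $\dot g_t(Z)/g_t(Z)=\E[\xi_1+\xi_2\mid Z]=-\E[\xi_1\xi_2\mid Z]$. Writing $\partial$ for the difference operator on $\Z$, we obtain
\begin{equation}\label{oned}
\max\big(|\partial g_t|_1^2,\ |\partial^2g_t|_1\big)\le(\E|\xi_1|)^2\le\min(4,1/t),\qquad
I_t:=\sum\frac{\dot g_t^2}{g_t}\le\min(2/t,1/t^2).
\end{equation}
Let $G_t=g_t^{\otimes K}$. Under $G_t$, the function $\dot G_t/G_t$ is a sum of $K$ independent centered variables of variance $I_t$. So $|\dot G_t|_1\le\sqrt{KI_t}$.

Fold $\Z$ onto $\{1,\dots,S\}$ by the $2S$-periodic map that sends $j$ and $1-j$ to $j$ for $1\le j\le S$. Let $\varphi:\Z^K\to V$ do this in each coordinate. It maps the lattice walk to the walk on $V$, and each lattice edge to an edge or a point. Hence
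\[
P_tb_e=\sum_{z\in\Z^K}G_t(z)\,\varphi_\#b_{e+z},\qquad\|\varphi_\#b_{e+z}\|\le1.
\]
Differentiating gives $\|LP_tb_e\|\le|\dot G_t|_1$, which is the third bound.

The lattice edges above an edge $(x,y)$ of $V$ match $\varphi^{-1}(x)$ bijectively with $\varphi^{-1}(y)$. So $|\nabla\varphi_\#F|_1\le|\nabla F|_1$ for summable $F$. Therefore $|\nabla P_tb_e|_1\le|\partial^2g_t|_1+(K-1)|\partial g_t|_1^2$, and (\ref{oned}) gives the last bound. \hfill$\square$

\medskip
\emph{Proof of Proposition 4.} For $S=2$ all edges are equivalent, and (\ref{cube}) gives $\hat\Lambda=(K+1)/2$.

\emph{Upper bounds.} In the notation of Lemma B.3.1,
\[
\int_{S^2/4}^\infty\mathcal N(P_tb_e)dt\le\Lambda\|P_{S^2/4}b_e\|\le\Lambda/2.
\]
Hence $\Lambda\le2\max_e\int_0^{S^2/4}\mathcal N(P_tb_e)dt$. Lemma B.4.1 now gives
\[
\hat\Lambda\le2K(1+2\log S),\qquad\Lambda^*\le4\sqrt K(1+\log S).
\]

\emph{Lower bounds.} Let $a=\lfloor S/2\rfloor$, and let $e$ join $(a,1,\dots,1)$ to $(a+1,1,\dots,1)$. Then $P_tb_e=f_t\otimes q_t^{\otimes(K-1)}$, where $f_t$ and $q_t$ are the one-dimensional evolutions of $\delta_a-\delta_{a+1}$ and $\delta_1$. For $k\in\{1,3,9,\dots\}$ with $k\le S/2$, put
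\[
\theta=\pi k/S,\qquad\lambda=4\sin^2(\theta/2),\qquad\phi(j)=\cos\big(\theta(j-\tfrac12)\big),\qquad \mathcal I_k=[1/\lambda,2/\lambda].
\]
There are at least $c\log S$ such $k$. The identity $\sin3u=(3-4\sin^2u)\sin u$ shows that consecutive values of $\lambda$ differ by a factor of at least four, so the intervals $\mathcal I_k$ are disjoint. It suffices to show that each contributes $cK$ to $\hat\Lambda$ and $c\sqrt K$ to $\Lambda^*$.

In one dimension $L\phi=-\lambda\phi$ and $\phi(j)-\phi(j+1)=\sqrt\lambda\sin(\theta j)$. Thus
\[
\langle\phi,f_t\rangle=\sigma\sqrt\lambda\,e^{-\lambda t},\qquad\langle\phi,q_t\rangle=\gamma e^{-\lambda t},
\]
with $\sigma=\sin(\theta a)$ and $\gamma=\cos(\theta/2)$. Since $k$ is odd and $\theta\le\pi/2$, we have $|\sigma|\ge\gamma\ge2^{-1/2}$. For any function $h$, $\lambda|\langle\phi,h\rangle|=|\langle\nabla\phi,\nabla h\rangle|\le\sqrt\lambda|\nabla h|_1$. Hence
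\[
|\nabla P_tb_e|_1=|\nabla f_t|_1+(K-1)|f_t|_1|\nabla q_t|_1\ge\tfrac12K\lambda e^{-2\lambda t}.
\]
The integral of this over $\mathcal I_k$ is at least $cK$.

For $\Lambda^*$, put $\eta=1/(4\sqrt K)$ and use the complex test function
\[
\Phi(x)=\lambda^{-1/2}\phi(x_1)\exp\Big(i\eta\sum_{l\ge2}\phi(x_l)\Big).
\]
It changes by at most one along each edge, so $|\langle\Phi,f\rangle|\le\|f\|$ by (\ref{edge}). The number $z_t=\sum_je^{i\eta\phi(j)}q_t(j)$ satisfies $|z_t-1|\le\eta$ and $|z_t-1-i\eta\gamma e^{-\lambda t}|\le\eta^2/2$. So $|\log z_t-i\eta\gamma e^{-\lambda t}|\le2\eta^2$. It follows that $\langle\Phi,P_tb_e\rangle=\sigma e^{w(t)}$, where $w(t)=-\lambda t+(K-1)\log z_t$ is smooth and
\[
\big|w(t)+\lambda t-i(K-1)\eta\gamma e^{-\lambda t}\big|\le\tfrac18.
\]
On $\mathcal I_k$ we have $\operatorname{Re}w\ge-3$. Between the endpoints of $\mathcal I_k$, the real part of $w$ changes by at least $3/4$, and the imaginary part by at least $c(K-1)/\sqrt K-1/4$. Therefore
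\[
\int_{\mathcal I_k}\|LP_tb_e\|dt\ge|\sigma|e^{-3}\int_{\mathcal I_k}|w'(t)|dt\ge c\sqrt K.
\]
\hfill$\square$

\subsection{Proof of Proposition 5}

Lemma B.4.1 gives (\ref{hyp}) with $M=\sqrt K$ for the grid, so we prove the general statement. Let $p_\infty$ be the stationary law. We may assume $p_0\ne p_\infty$, since otherwise a constant process works.

By (\ref{hyp}), $\|P_t\|$ decays exponentially, and $L$ and $I-P_T$ are invertible on $\M$ for $T>0$. Thus $D$ is a metric on $[0,\infty)$. The speed $v(t)=\|\dot p_t\|$ is positive, continuous and nonincreasing, and it decays exponentially. Put
\[
\len(s,t)=\int_s^tv(u)\,du,\qquad B=\lceil5M^2\rceil,\qquad n=2B^2.
\]
The first three lemmas describe the curve $p_t$. The other two construct couplings.

\paragraph{Lemma B.5.1.} \textit{For $0<h\le t-s<\infty$,}
\begin{align}
h\,v(s+h)&\le B\,D(s,t),\label{speed}\\
D(s,s+h)&\le2D(s,t)+h\,v(t).\label{shift}
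\end{align}
\textit{In particular, $D(s,s+h)\le3D(s,t)$ if $h\le(t-s)/B$.}

\emph{Proof.} Put $T=t-s$ and $g=p_s-p_t$. Then $p_s-p_\infty=\sum_{j\ge0}P_{jT}g$, so
\[
T\dot p_{s+h}=T\sum_{j\ge0}LP_{h+jT}\,g.
\]
This is a Riemann sum for $\int_h^\infty LP_ug\,du=-P_hg$. Since $\|L^2P_u\|\le\|LP_{u/2}\|^2\le4M^2/u^2$, the error is at most
\[
T\int_h^\infty\|L^2P_ug\|du\le4M^2(T/h)\|g\|.
\]
Thus $hv(s+h)\le(h/T+4M^2)\|g\|$, which proves (\ref{speed}).

For (\ref{shift}), apply the triangle inequality along $s,\,t,\,t+h,\,s+h$, and use $D(s+h,t+h)\le D(s,t)$. The last assertion follows because $v(t)\le BD(s,t)/T$ by (\ref{speed}). \hfill$\square$

\paragraph{Anchors, blocks and cells.} Put $a_0=0$ and $\ell_{-1}=1/\|L\|$. For $k\ge0$ define
\begin{equation}\label{anchors}
v_k=v(a_k),\qquad a_{k+1}=\min\Big(a_k+n\ell_{k-1},\ \inf\{t:v(t)\le v_k/n\}\Big),\qquad\ell_k=a_{k+1}-a_k.
\end{equation}
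We call $a_k$ an \emph{anchor} and $[a_k,a_{k+1})$ the $k$-th \emph{block}. By construction $0<\ell_k\le n\ell_{k-1}$, and $v_k/n\le v\le v_k$ on $[a_k,a_{k+1}]$. The anchors tend to infinity. Otherwise, as $v$ is positive, the second option in (\ref{anchors}) would occur only finitely often, and $\ell_k$ would eventually grow geometrically.

Divide each block into $n^7$ equal half-open intervals, called \emph{cells}. The arc length $\len$ of a cell in block $k$ is at most $n^{-7}\ell_kv_k$.

\paragraph{Lemma B.5.2.} \textit{If $s\le a_k<a_{k+1}\le t$, then $D(s,a_k)\le3D(s,t)$.}

\emph{Proof.} Suppose not, and put $T=t-s$. Lemma B.5.1 gives $a_k>s+T/B$ and $Tv(t)>D(s,t)$. Let $u=s+T/(2B)$. By (\ref{speed}),
\[
v(u)\le2B^2D(s,t)/T<n\,v(t).
\]
So no block contained in $[u,t]$ ends by the second option in (\ref{anchors}), and each such block has $\ell_i=n\ell_{i-1}$.

Let $j$ be the least index with $a_j\ge u$. Then $1\le j\le k$, and the blocks $j,\dots,k$ lie in $[u,t]$. Hence
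\[
a_k-a_{j-1}=\sum_{i=j-1}^{k-1}\ell_i\le\frac{\ell_k}{n-1}\le\frac T{2B}.
\]
This gives $a_{j-1}>u$, contrary to the choice of $j$. \hfill$\square$

\paragraph{Lemma B.5.3.} \textit{Let $s<t<\infty$. Either $\len(s,t)\le2D(s,t)$, or the cells containing $s$ and $t$ both have arc length at most $D(s,t)$.}

\emph{Proof.} Let $s$ and $t$ lie in blocks $i$ and $j$, and let $u\ge s$. If $i\ge1$, then $\ddot p_u=LP_{u-a_{i-1}}\dot p_{a_{i-1}}$, so $\|\ddot p_u\|\le Mv_{i-1}/\ell_{i-1}\le Mn^2v_i/\ell_i$. If $i=0$, then $\|\ddot p_u\|\le\|L\|v_0\le nv_0/\ell_0$. In both cases $\|\ddot p_u\|\le n^4v(s)/\ell_i$. Taylor's formula gives
\begin{equation}\label{straight}
D(s,s+h)\ge\tfrac12h\,v(s)\ge\tfrac12\len(s,s+h)\qquad\text{for }0\le h\le n^{-4}\ell_i.
\end{equation}
So the first alternative holds if $T=t-s\le n^{-4}\ell_i$.

Assume $T>n^{-4}\ell_i$, and take $h=n^{-5}\ell_i\le T/B$. Lemma B.5.1 and (\ref{straight}) give
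\[
D(s,t)\ge\tfrac13D(s,s+h)\ge\tfrac16h\,v(s)\ge n^{-7}\ell_iv_i.
\]
Next, $T\ge n^{-5}\ell_j$. For $j\le i+1$ this follows from $\ell_j\le n\ell_i$, and for $j\ge i+2$ from $T\ge\ell_{j-1}\ge\ell_j/n$. By (\ref{speed}), $D(s,t)\ge Tv(t)/B\ge n^{-7}\ell_jv_j$. \hfill$\square$

\paragraph{Lemma B.5.4.} \textit{Let $A$ be a finite set of times with $D(s,a)\le3D(s,t)$ for all $s\le a\le t$ in $A$. Then $\alpha(A)\le C$.}

\emph{Proof.} For $s\le t$ in $A$, let $D'(s,t)$ be the $D$-diameter of $A\cap[s,t]$. Then $D\le D'\le6D$, and $D'$ is monotone under inclusion of intervals. Choose $k_0$ with $2^{k_0}$ smaller than all nonzero distances in $A$, and put $A_{k_0}=A$.

For $k>k_0$, form $A_k$ by scanning $A_{k-1}$ from left to right. Keep the first point, and keep each point whose $D'$-distance from the last kept point exceeds $2^k$. For $t\in A$, let $t^{(k)}$ be the last point of $A_k$ in $[0,t]$. Then $D(t^{(k)},t^{(k-1)})\le2^k$.

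Define a graph $\Gamma$ on $A$ with edge lengths $D$. Its edges of level $k\ge k_0$ are of two kinds. The first kind joins consecutive points of $A_k$. The second joins each $t\in A_k\setminus A_{k+1}$ to $t^{(k+1)}$.

We claim that no two edges $(s,t)$ and $(s',t')$ satisfy $s<s'<t<t'$. An edge of level $k$ has no point of $A_{k+1}$ strictly between its endpoints. So two such edges would have the same level $k$, and $s'\notin A_{k+1}$. Then $(s',t')$ is of the first kind, which is impossible because $t\in A_k$. Placing $A$ in order on a circle now shows that $\Gamma$ is outerplanar.

Clearly $d_\Gamma\ge D$. Given $s<t$, choose $k$ with $2^{k-1}<D'(s,t)\le2^k$. At most one point of $A_k$ lies in $[s,t]$, so $s^{(k)}$ and $t^{(k)}$ are equal or adjacent in $\Gamma$. Both $d_\Gamma(s,s^{(k)})$ and $d_\Gamma(t,t^{(k)})$ are at most $2^{k+1}$, and hence $D(s^{(k)},t^{(k)})\le5\cdot2^k$. Thus
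\[
d_\Gamma(s,t)\le9\cdot2^k\le108\,D(s,t).
\]
Draw the tree of Theorem A.1 and glue optimal plans along it. Then $\E d(X_s,X_t)\le\E d_{\mathcal T}(s,t)\le CD(s,t)$. \hfill$\square$

\paragraph{Lemma B.5.5.} \textit{Let $\emptyset\ne A\subset Y$ be finite sets of times. Put $\rho(s)=\min_{a\in A}D(s,a)$ and $\Ball(s,r)=\{t\in Y:D(s,t)\le r\}$. If $|\Ball(s,\rho(s)/5)|\le m$ for all $s\in Y$, then $\alpha(Y)\le C\alpha(A)\log2m$.}

\emph{Proof.} Start from a coupling on $A$ with ratio $\alpha=\alpha(A)$. Independently, draw a uniform ordering of $Y$ and a uniform $U\in[0,1)$. Put $r_k=2^{k+U}$, and let $z_k(s)$ be the first point of $\Ball(s,r_k)$ in the ordering. Fix $k_0$ with $20\cdot2^{k_0}$ smaller than all nonzero distances in $Y$, so that $z_{k_0}(s)=s$. For $s\notin A$, let $k(s)\ge k_0$ be the largest $k$ with $r_k\le\rho(s)/10$, and form the word
\[
\big(k(s);\ z_{k(s)}(s),\,z_{k(s)-1}(s),\dots,z_{k_0}(s)\big).
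\]

We build a forest with roots $A$. Its other nodes are the distinct initial segments of these words that contain at least one time. Each is labeled by its last time. The parent of $(k;z)$ is a point of $A$ nearest to $z$, and the parent of a longer segment is obtained by deleting its last entry. Glue optimal plans along the forest, and let $X_s$ be the variable at the full word of $s$.

The path from the word of $s$ up to its segment ending at level $k$ has $D$-length at most $\sum_{j\le k}(r_j+r_{j-1})=3r_k$. The path up to the root has length at most $4r_{k(s)}+\rho(s)\le2\rho(s)$. Fix $s\ne t$ in $Y$ and put $\delta=D(s,t)$. Going through the roots gives, for every outcome of the forest,
\begin{equation}\label{crude}
\E[d(X_s,X_t)\mid\text{forest}]\le2\rho(s)+2\rho(t)+\alpha\big(\delta+2\rho(s)+2\rho(t)\big)\le C\alpha(\rho(s)+\delta).
\end{equation}
This is enough if $\delta\ge\rho(s)/10$.

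Assume $\delta<\rho(s)/10$, so that $s,t\notin A$. Then
\[
\Prob(k(s)\ne k(t))\le|\log_2(\rho(t)/\rho(s))|\le2\delta/\rho(s),
\]
and by (\ref{crude}) this event contributes at most $C\alpha\delta$. If $k(s)=k(t)$, let $k\le k(s)$ be the largest level with $z_k(s)\ne z_k(t)$. The conditional cost is then at most $C\alpha r_k$. For $k<k(s)$ this holds because the two words share a node at level $k+1$. For $k=k(s)$ it follows from (\ref{crude}), as $r_k>\rho(s)/20$.

It remains to bound $\E\sum_{k\le k(s)}r_k\mathbf 1\{z_k(s)\ne z_k(t)\}$. Two balls have different first points exactly when the first point of their union lies in their symmetric difference. Averaging over $U$ shows that the expectation equals
\[
\frac1{\log2}\int_0^{\rho(s)/10}\frac{|\Ball(s,r)\,\triangle\,\Ball(t,r)|}{|\Ball(s,r)\cup\Ball(t,r)|}\,dr.
\]
All these balls lie in $\Ball(s,\rho(s)/5)$. List the points of that ball by increasing distance from $\{s,t\}$. The $j$-th point lies in the symmetric difference for a set of radii of length at most $\delta$, and for those radii the union has at least $j$ points. So the integral is at most $\delta\sum_{j\le m}1/j$. \hfill$\square$

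\medskip
\emph{Proof of Proposition 5.} Let $F\subset[0,\infty)$ be finite, and choose $k$ with $a_k>\max F$. Put $A=\{a_0,\dots,a_k\}$, and let $Y$ be the set of cell endpoints in $[0,a_k]$. Lemmas B.5.2 and B.5.4 give $\alpha(A)\le C$.

If the closed interval between $s,t\in Y$ contains two anchors, Lemma B.5.2 gives $\rho(s),\rho(t)\le4D(s,t)$. Hence $\Ball(s,\rho(s)/5)$ lies in three consecutive blocks and has at most $3n^7+1$ points. Lemma B.5.5 gives
\[
\alpha:=\alpha(Y)\le C\log2M.
\]

We extend such a coupling from $Y$ to $Y\cup F$. In each cell $[y,y')$, draw an independent cut point with density proportional to $v$. Join consecutive points of $Y\cup F$ unless a cut separates them, and glue along the resulting paths, with roots in $Y$. Two consecutive points $s<t$ of $[y,y']$ are separated with probability $\len(s,t)/\len(y,y')$. In that case their expected cost, bounded through $y$ and $y'$, is at most $(1+\alpha)\len(y,y')$. Otherwise it is $D(s,t)$. Therefore
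\begin{equation}\label{lenbound}
\E d(X_s,X_t)\le(2+\alpha)\len(s,t),
\end{equation}
and the triangle inequality extends this to all $s<t$ in $Y\cup F$.

Now let $s<t$ lie in $F$. In the first alternative of Lemma B.5.3, (\ref{lenbound}) bounds the cost by $2(2+\alpha)D(s,t)$. In the second, pass through the left endpoints of the two cells, which are at distance at most $3D(s,t)$. The cost is then at most $\big(2(2+\alpha)+3\alpha\big)D(s,t)$. Thus $\alpha(F)\le9\alpha\le C\log2M$ for every finite $F$.

Since $V$ is finite, a diagonal argument gives a process indexed by the nonnegative rationals with the same bound. Its expected total variation is at most $C\log(2M)\len(0,\infty)<\infty$, so it changes value finitely often almost surely. Define $X_t$ for all $t\ge0$ by right limits, and $X_\infty$ as the limit at infinity. The marginals and the cost bound pass to the limit, by bounded convergence and the continuity of $p_t$. \hfill$\square$

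\subsection{Proof of Proposition 6}

\emph{Proof.} Since $R(X)\ge1$, we may assume that $K$ exceeds any given absolute constant. Let $N$ be the largest even integer with $N^6\le K$, and let $r=\lceil16\log N\rceil$.

\emph{Step 1: an expander on $\Z_N$.} Choose $g_1,\dots,g_r\in\Z_N$ independently and uniformly. For each $k\ne0$, Hoeffding's inequality gives
\[
\Prob\Big(\avg_l\cos(2\pi kg_l/N)>\tfrac12\Big)\le e^{-r/8}\le N^{-2}.
\]
Fix a choice for which all these averages are at most $1/2$. By Parseval's identity, every $F:\Z_N\to\mathbb R$ satisfies
\[
\avg_{j,k}\,(F(j)-F(k))^2\le2\avg_{j,l}\,(F(j)-F(j+g_l))^2.
\]
In particular, the $g_l$ generate $\Z_N$. Since $d(x,y)=\sum_{b=1}^K\sum_{a=1}^{S-1}(\mathbf 1\{x_b\le a\}-\mathbf 1\{y_b\le a\})^2$, every map $x:\Z_N\to V$ satisfies
\begin{equation}\label{poincare}
\avg_{j,k}d(x(j),x(k))\le2\avg_{j,l}d(x(j),x(j+g_l)).
\end{equation}

Let $w(j)=\min\{|z|_1:z\in\Z^r,\ \sum_lz_lg_l=j\}$. For $\rho=(\log N)/20$, the number of $j$ with $w(j)\le\rho$ is at most
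\[
\sum_{z\in\Z^r}200^{\rho-|z|_1}=200^\rho(201/199)^r\le\sqrt N.
\]
Hence
\begin{equation}\label{far}
\avg_jw(j)\ge(\log N)/40.
\end{equation}

\emph{Step 2: laws that realize the expander.} The cycle $\Z_N$ embeds isometrically in $\{1,2\}^{N/2}$: flip the coordinates in order, and then flip them back in the same order. So $\Z_N^r$, with the sum of the cycle metrics, embeds isometrically in $\{1,\dots,S\}^m$, where $m=rN/2$. We use the last $m$ coordinates of $V$ for this embedding.

For $j\in\Z_N$, let $\mu_j$ be uniform on $\{z\in\Z_N^r:\sum_lz_lg_l=j\}$. Each point of the support of $\mu_j$ is at distance $w(j-k)$ from the support of $\mu_k$, and a translation of that length carries $\mu_j$ to $\mu_k$. Thus $\|\mu_j-\mu_k\|=w(j-k)\le m$. Put $\sigma_j=\mu_j-\mu_0$, with indices read modulo $N$.

\emph{Step 3: a clock.} Put $H=4mN$, $h=1/(4H)$ and $K'=K-m$. Since $mH^2=O(N^5\log^3N)$, we have $K'\ge512mH^2$ for large $K$. On the first $K'$ coordinates, let $\nu_i$ be the law at time $ih$ of the walk started from $(1,\dots,1)$.

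The function $\zeta(y)=\#\{l:y_l\ne1\}$ is 1-Lipschitz. Under $\nu_i$ it is binomial with mean $\zeta_i=K'\kappa(ih)$, where $\kappa(t)=1-q_t(1)$ and $q_t$ is the one-dimensional evolution of $\delta_1$. We have $\kappa'=q_t(1)-q_t(2)\in[1-2\kappa,1]$. So $\kappa(t)\le t$, and $\kappa'\ge1/2$ on $[0,1/4]$. The means $\zeta_0,\dots,\zeta_{H-1}$ are therefore at least $K'h/2$ apart.

For $0\le i<H$, let $\chi_i(y)$ equal one when $|\zeta(y)-\zeta_i|\le K'h/8$, equal zero when $|\zeta(y)-\zeta_i|\ge K'h/4$, and be affine in $\zeta(y)$ in between. At most one $\chi_i$ is nonzero at any point. The slopes in $\zeta$ are at most $8/(K'h)\le1/m$. By Chebyshev's inequality,
\begin{equation}\label{clock}
\nu_i(\chi_i\ne1)\le\frac{16}{K'h^2}\le\frac1{2m}.
\end{equation}

\emph{Step 4: the data distribution.} For $0\le j<N$ put
\[
f_j=\sum_{i=0}^{H-1}\nu_i\otimes\sigma_{i-j}\in\M,
\]
and let $p_0=p_\infty+\epsilon f_0$, where $\epsilon>0$ is small enough that $p_0>0$. Then
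\[
P_{jh}f_0=\sum_{i=0}^{H-1}\nu_{i+j}\otimes P_{jh}\sigma_i.
\]
We have $\|\nu\otimes\sigma\|\le\|\sigma\|$ for a probability law $\nu$ and a zero-sum $\sigma$. The last $m$ coordinates jump at total rate at most $2m$, so $\|P_{jh}\sigma_i-\sigma_i\|\le4mNh$. After $P_{jh}\sigma_i$ is replaced by $\sigma_i$, the sum differs from $f_j$ in $2j$ terms, each of norm at most $m$. Hence
\begin{equation}\label{approx}
\|P_{jh}f_0-f_j\|\le4mNhH+2Nm\le H.
\end{equation}

Next fix $j$ and $k$. We have $f_j-f_k=\sum_{i<H}\nu_i\otimes(\mu_{i-j}-\mu_{i-k})$, so $\|f_j-f_k\|\le Hw(j-k)$. For a lower bound put
\[
\psi_i(z)=\min\big(m,\ d(z,\operatorname{supp}\mu_{i-k})\big),\qquad\Psi(y,z)=\sum_{i=0}^{H-1}\chi_i(y)\psi_i(z).
\]
The function $\Psi$ takes values in $[0,m]$. By Step 3 it changes by at most one along every edge, so it is 1-Lipschitz. The pairing of $\Psi(y,\cdot)$ with $\mu_{i-j}-\mu_{i-k}$ equals $w(j-k)$ when $\chi_i(y)=1$, and it is always at least $-m$. By (\ref{clock}), $\langle\Psi,f_j-f_k\rangle\ge H(w(j-k)-1)$. Together with (\ref{approx}), this gives
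\begin{equation}\label{copy}
w(j-k)-3\le\frac{D(jh,kh)}{\epsilon H}\le w(j-k)+2\qquad(0\le j,k<N).
\end{equation}

\emph{Step 5: conclusion.} Let $X$ be any flow for $p_0$. Identify $\Z_N$ with $\{0,\dots,N-1\}$, apply (\ref{poincare}) to $x(j)=X_{jh}$, and take expectations. On the left use $\E d(X_s,X_t)\ge D(s,t)$, and on the right use the definition of $R(X)$. Since $w(g_l)\le1$, (\ref{far}) and (\ref{copy}) give
\[
\frac{\log N}{40}-3\le6R(X).
\]
Thus $R(X)\ge c\log2K$. Proposition 5 gives the matching upper bound. \hfill$\square$

\end{document}
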